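# Limits of Independent Proportions for Hierarchically Coherent Probabilistic Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down models, such as the Dirichlet proportions model of Das, Kong, Paria and Sen, obtain coherent forecasts by sampling the root of a hierarchy and splitting it with independently sampled proportions. We study how far such models can be improved, as measured by the CRPS summed over all nodes. On every tree with all leaves at depth $L$ and at least two children per parent, we construct data on which every such forecast has $2-O(\log L/L)$ times the optimal risk, whatever distributions it uses. A point forecast at the mean already achieves the factor $2$. We prove a matching bound of $2-\Omega(\log L/L)$ for all data in which no series has a mean absolute deviation larger than the combined mean of its siblings. With Dirichlet proportions, the worst-case factor is exactly $2$ once some parent has four leaf children. Finally, learning the root and the proportions perfectly by likelihood gives a worst-case factor of $\Theta(L)$. Under boundedness and moment conditions, we determine the risk of this forecast on each instance up to constant factors.

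## 1 Introduction

Many forecasting problems involve series that add up along a tree. A retailer, for instance, forecasts items, departments, categories and total sales. Planning needs a predictive distribution for each series, and the samples from these distributions should be *coherent*, meaning that each parent equals the sum of its children.

One line of work forecasts the series separately and then reconciles them (Hyndman et al., 2011; Ben Taieb et al., 2017). Another builds coherence into a single model (Rangapuram et al., 2021; Olivares et al., 2023). In the second line, Das et al. (2022) revived the top-down strategy. Their network predicts a distribution for the root, and a Dirichlet distribution for the proportions in which each parent is split. A forecast sample is a product of independent draws from these distributions. They report improvements of up to 26% in the continuous ranked probability score (CRPS). They also prove that top-down estimation can beat bottom-up estimation in a two-level regression model whose true proportions are independent of the root.

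One could try to improve this model with more data, a larger network, richer distributions or a better loss. In this paper we bound what all of these can achieve together while the draws remain independent. Throughout, all leaves are at depth $L$, every parent has at least two children, and risk is the expected CRPS summed over the nodes.

Our main result is that, in the worst case, the best such forecast is barely better than a point forecast. Predicting the mean of every series, with no uncertainty, never costs more than twice the optimal risk. On every hierarchy we construct data, with a single uncertain leaf, on which all forecasts with independent proportions cost $2-O(\log L/L)$ times the optimum. On four levels the unavoidable excess is already above 35%. The reason is that an independent split cannot send the noise of a parent to the child that caused it. The noise also reaches the other children and all their descendants.

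We show that the term $\log L/L$ has the right order under a regularity condition, which our hard instances satisfy. The condition asks that the mean absolute deviation of each series be at most the combined mean of its siblings. Without it, we prove only the upper bound $2$.

We also analyze likelihood training with unrestricted output distributions and unlimited data. Its worst-case ratio grows linearly with $L$. For data satisfying boundedness and moment conditions, its risk is governed by the largest coefficient of variation among each node and its ancestors. This gives a quantitative form to the usual motivation for top-down forecasting, that aggregates are less noisy than their parts.

## 2 Background

**Hierarchy.** A hierarchy of depth $L\ge1$ is a finite tree with root $o$, in which every leaf has depth $L$ and every other node has at least two children. We write $V_\ell$ for the nodes at depth $\ell$, and $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. A *family* is a parent $p$ together with its children $\mathcal L(p)$. Let $H_n=\sum_{j=1}^n1/j$.

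**Coherency.** A vector $y$ indexed by the nodes is coherent if $y_p=\sum_{c\in\mathcal L(p)}y_c$ for all parents $p$. An *instance* is the law of a coherent, nonnegative, integrable random vector $Y$ that is not almost surely constant. It represents the distribution of a future observation given the history. A prime denotes an independent copy. We set
$$\mu_v=\mathbb EY_v,\qquad g_v=\tfrac12\mathbb E|Y_v-Y_v'|,\qquad z_v=\min_x\mathbb E|Y_v-x|.$$
We call $z_v$ the mean absolute deviation of $Y_v$. By the triangle inequality, $g_v\le z_v\le\mu_v$, $g_p\le\sum_{c\in\mathcal L(p)}g_c$ and $z_p\le\sum_{c\in\mathcal L(p)}z_c$.

**Evaluation.** A forecast is the law of a coherent, nonnegative, integrable random vector $X$, taken independent of $Y$. Let $G_v$ and $F_v$ be the distribution functions of $X_v$ and $Y_v$. The expected CRPS at $v$ (Gneiting and Raftery, 2007) is
$$\mathrm{CRPS}_v=\mathbb E|X_v-Y_v|-\tfrac12\mathbb E|X_v-X_v'|=g_v+\int(G_v-F_v)^2. \tag{1}$$
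The *risk* is $\mathcal R(X)=\sum_v\mathrm{CRPS}_v$, and its minimum is $\mathcal R^*=\sum_vg_v$. Das et al. divide each level's score by that level's total and average over levels. All levels have the same total, so their metric also weights the nodes equally.

By Jensen's inequality, the point forecast at the mean satisfies
$$\mathcal R(\mu)=\sum_v\mathbb E|Y_v-\mu_v|\le2\mathcal R^*. \tag{2}$$
This known bound is a form of the Cover–Hart inequality (Gneiting, 2012).

Related work concerns (i) top-down forecasting, (ii) distributions built from independent splits, and (iii) impossibility results for coherent forecasts. We discuss it in Appendix A.

## 3 The Model

**Top-down forecasts.** We call $X$ *top-down* if
$$X_c=X_pA_c\qquad\text{for all parents }p\text{ and all }c\in\mathcal L(p),$$
where each vector $(A_c)_{c\in\mathcal L(p)}$ lies in the simplex, and these vectors and $X_o$ are mutually independent. Their laws are arbitrary and may be chosen with full knowledge of the instance. A *Dirichlet forecast* is a top-down forecast whose proportion vectors are Dirichlet, with any law for the root. Given the history, the sampling procedure of Das et al. produces a Dirichlet forecast.

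**Training.** The loss of Das et al. is a sum of separate log-likelihood terms for totals and for proportions. With unrestricted output distributions, the population optimum of such a loss gives $X_o$ the law of $Y_o$, and gives $(A_c)_{c\in\mathcal L(p)}$ the law of $(Y_c/Y_p)_{c\in\mathcal L(p)}$. When $Y_p=0$, any fixed proportions may be used. We call this top-down forecast the *likelihood limit* and denote it by $X^{\rm lik}$.

**Inference.** Independence is the essential restriction. Suppose we instead draw the root from its true law, and draw the children of each $p$ from their conditional law given $Y_p=X_p$. By induction all marginals are correct, so the risk is $\mathcal R^*$.

**Regularity.** For $\theta\in(0,1]$, an instance is *$\theta$-regular* if $\theta z_c\le\mu_p-\mu_c$ for every parent $p$ and child $c$. For example, an instance is $1$-regular whenever no child has more than half of its parent's mean.

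## 4 Theoretical limits of the top-down approach

We begin with the hard instances. Fix a path $o=v_0,v_1,\dots,v_L$ from the root to a leaf, and let $B$ be Bernoulli$(1/2)$. A *single-source instance* with parameter $\lambda>0$ has the following form:

- Every node off the path is constant.
- On the path, $Y_{v_\ell}=m_\ell+B$, for constants $m_\ell\ge0$ with $m_\ell-m_{\ell+1}\ge\lambda(m_\ell+1)$ for all $\ell<L$.

Every hierarchy admits such instances with $\lambda$ arbitrarily close to $1$. For an integer $k\ge2$, take $m_\ell=k^{L-\ell}-1$. Place the amount $m_\ell-m_{\ell+1}$ on one leaf in the subtree of a sibling of $v_{\ell+1}$, and set the remaining off-path leaves to zero. This *geometric instance* is integer-valued and $1$-regular, with $\lambda=1-1/k$.

The next two theorems are proved in Appendices B.1 and B.2.

**Theorem 4.1 (Lower bound for all top-down forecasts).** *On a single-source instance with parameter $\lambda$, every top-down forecast satisfies*
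$$\frac{\mathcal R(X)}{\mathcal R^*}\ge2-\frac1{L+1}\sum_{w=0}^L\frac2{2+\lambda w}.$$

**Theorem 4.2 (Upper bound on regular instances).** *Every $\theta$-regular instance has a top-down forecast with*
$$\frac{\mathcal R(X)}{\mathcal R^*}\le2-2^{-25}\,\theta\,\frac{H_{L+1}}{L+1}.$$

The forecast in Theorem 4.2 starts from the means. It perturbs selected splits with probability of order $1/w$, where $w$ is the number of levels below the parent. Applying Theorem 4.1 to geometric instances with $k\to\infty$ gives the following.

**Corollary 4.3.** *For every hierarchy of depth $L$,*
$$2-\frac{2(H_{L+2}-1)}{L+1}\ \le\ \sup_{Y\ 1\text{-regular}}\ \inf_{X\text{ top-down}}\frac{\mathcal R(X)}{\mathcal R^*}\ \le\ 2-2^{-25}\frac{H_{L+1}}{L+1}.$$
*The supremum over all instances lies between the same lower bound and $2$.*

For Dirichlet proportions, the factor $2$ requires no depth. The proof is in Appendix B.3.

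**Theorem 4.4 (Dirichlet proportions).** *If some parent has at least four leaf children, then*
$$\sup_Y\ \inf_{X\text{ Dirichlet}}\frac{\mathcal R(X)}{\mathcal R^*}=2.$$

These results allow the forecast to be chosen to minimize the CRPS. Likelihood training makes a different choice, which can be far worse. The next theorem is proved in Appendix B.4.

**Theorem 4.5 (Worst case of the likelihood limit).** *For every hierarchy of depth $L$,*
$$1+\frac L4\le\sup_Y\frac{\mathcal R(X^{\rm lik})}{\mathcal R^*}\le L+2.$$

To identify the instances that cause this loss, define
$$\mathrm{cv}_v=\mathrm{sd}(Y_v)/\mu_v,\qquad \mathrm{cv}^*_v=\max_{u\preceq v}\mathrm{cv}_u.$$

**Theorem 4.6 (Risk of the likelihood limit on a given instance).** *Suppose that $0<\mu_v/2\le Y_v\le2\mu_v$ almost surely for all $v$. Suppose also that, for some $\kappa\in(0,1]$, every linear combination $W$ of the $Y_v$ satisfies $\mathbb E|W-\mathbb EW|\ge\kappa\,\mathrm{sd}(W)$. Then, for universal constants $c_0,C_0>0$,*
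$$c_0\kappa^5\sum_v\mu_v\mathrm{cv}^*_v\le\mathcal R(X^{\rm lik})\le C_0\sum_v\mu_v\mathrm{cv}^*_v,$$
*whereas*
$$\frac\kappa2\sum_v\mu_v\mathrm{cv}_v\le\mathcal R^*\le\sum_v\mu_v\mathrm{cv}_v.$$

The proof is in Appendix B.5. Under these assumptions, if the coefficient of variation never decreases from a parent to a child, the ratio is $O(1/\kappa)$ at any depth. For fixed $\kappa$, it is large exactly when the volume-weighted sum of $\mathrm{cv}^*$ greatly exceeds that of $\mathrm{cv}$.

## 5 Examples

**Small depths.** Table 1 evaluates our lower bounds. The four-level column applies to the M5 product tree used by Das et al. It describes the worst data on that tree, not the M5 sales themselves.

*Table 1: Lower bounds on the worst-case ratio to the optimal risk, rounded down.*

| Number of levels, $L+1$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Best top-down forecast | 1.16 | 1.27 | 1.35 | 1.42 | 1.59 |
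| Likelihood limit | 1.25 | 1.50 | 1.75 | 2.00 | 3.25 |

**Comparison with bottom-up.** Given $n$ independent observations of a single-source instance, sample each leaf from its empirical distribution and add upward. By (1), the expected risk is $(1+1/n)\mathcal R^*$. For $L\ge3$, the lower bound in Corollary 4.3 is at least $163/120>4/3$. So on geometric instances with large $k$, bottom-up forecasting from three observations beats every top-down forecast, however much data the latter uses.

**Equal means.** The effect does not require very different leaf sizes. On the complete binary tree, let one leaf equal $1/2+B$ and all other leaves equal $1$. This is a single-source instance with $\lambda=2/5$, so every top-down forecast has ratio at least $2-5H_{L+1}/(L+1)$.

Theorem 4.6 applies here with $\kappa=1$. At depth $\ell$ we have $\sum\mu_v\mathrm{cv}_v=1/2$ and $\sum\mu_v\mathrm{cv}^*_v=1/2+\ell/4$. Hence the likelihood limit has ratio $\Theta(L)$.

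## 6 Conclusion

Independent proportions cause an approximation error that better estimation cannot remove. On $1$-regular instances, the worst-case CRPS ratio of the best top-down forecast is $2-\Theta(\log L/L)$. That of the likelihood limit is $\Theta(L)$. Conditioning each split on the sampled parent removes the approximation error.

We leave open whether Theorem 4.2 holds without regularity, and what the correct constant in its second term is. It would also be useful to know how many components a mixture of top-down forecasts needs to approach the optimal risk.

## Appendix A. Related Work on Hierarchical Forecasting

**Top-down forecasting.** Classical methods use fixed historical proportions (Gross and Sohl, 1990). The closest work to ours is Das et al. (2022). For $K$ children and $d$ covariates, they exhibit a factor $\Omega(\min(K,d))$ between the excess squared risks of bottom-up and top-down estimators. Their theorem concerns estimation error when the true proportions are independent of the root. Ours concern the approximation error when they are not.

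Zambon et al. (2026) sample each split conditionally on the sampled total. Olivares et al. (2023) aggregate a factor model that can be trained on the CRPS. Both methods lie outside our class, and our results give a worst-case reason for leaving it.

**Independent splits.** Products of independent proportions appear in tail-free priors (Ferguson, 1974), and are related to multiplicative cascades (Kahane and Peyrière, 1976). Lukacs (1955) showed that two independent, positive, nondegenerate variables have a proportion independent of their sum only if they are gamma with a common scale. That result concerns exact joint laws. It does not bound a score that depends only on marginals.

**Impossibility results.** Hyndman et al. (2011) showed that top-down reconciliation with fixed proportions cannot preserve unbiasedness in general. Hu and Kang (2026) showed that affine reconciliation cannot in general preserve nonmedian marginal quantiles. We know of no earlier quantitative CRPS lower bound for independent proportions, and of no worst-case upper bound for them below (2).

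## Appendix B. Proofs

For an integrable random variable $U$, let
$$q(U)=\int_0^\infty\big[\Pr(U>t)^2+\Pr(U<-t)^2\big]\,dt=\mathbb E|U|-\tfrac12\mathbb E|U-U'|.$$
If $Y_v$ is a constant $y$, then $\mathrm{CRPS}_v=q(X_v-y)$. Also, $q(aU)=a\,q(U)$ for $a\ge0$. By Cauchy–Schwarz, for every $\tau>0$,
$$q(U)\ge\frac12\int_0^\tau\Pr(|U|>t)^2dt\ge\frac{\big(\mathbb E\min(|U|,\tau)\big)^2}{2\tau}\ge\frac\tau2\Pr(|U|\ge\tau)^2. \tag{3}$$

### B.1 Proof of Theorem 4.1

Fix $\ell$, and write $M=m_\ell+1$, $I=[m_\ell,M]$ and $G=G_{v_\ell}$. We measure the uncertainty that the forecast expresses at $v_\ell$ by
$$a=\int_I\min(G,1-G).$$

**The node on the path.** Almost everywhere on $I$ we have $F_{v_\ell}=1/2$, and $|G-1/2|=1/2-\min(G,1-G)$. By (1) and Jensen's inequality,
$$\mathrm{CRPS}_{v_\ell}\ge\tfrac14+(\tfrac12-a)^2.$$

**The nodes that branch off.** Let $u$ be an off-path node whose lowest ancestor on the path is $v_\ell$, and suppose its constant value $y_u$ is positive. Then $X_u=\Pi X_{v_\ell}$, where $\Pi\ge0$ is a product of proportions independent of $X_{v_\ell}$.

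Put $\tau=y_u/M$, and let $\bar X$ be the projection of $X_{v_\ell}$ onto $I$. For each fixed $\beta\ge0$ there is a point $x\in I$ with
$$|\beta X_{v_\ell}-y_u|\ge\tau|\bar X-x|.$$
If $\beta\ge\tau$, take $x$ to be the projection of $y_u/\beta$ onto $I$. If $\beta<\tau$, the left side is at least $\tau(M-X_{v_\ell})_+$, and we take $x=M$.

Now $|\bar X-x|\le1$, and
$$\mathbb E|\bar X-x|=\int_{m_\ell}^xG+\int_x^M(1-G)\ge a.$$
Conditioning on $\Pi$ therefore gives $\mathbb E\min(|X_u-y_u|,\tau)\ge\tau a$. By (3),
$$\mathrm{CRPS}_u\ge\frac{y_ua^2}{2M}.$$
This also holds trivially when $y_u=0$.

**Summation.** There are $w=L-\ell$ levels below $v_\ell$. At each of them, the values $y_u$ of these nodes sum to $m_\ell-m_{\ell+1}\ge\lambda M$. So $v_\ell$ and the nodes that branch off there contribute at least
$$\frac14+\Big(\frac12-a\Big)^2+\frac{\lambda w}2a^2\ge\frac14\Big(2-\frac2{2+\lambda w}\Big),$$
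where we minimized over $a$. As $\ell$ ranges over $0,\dots,L$, these groups partition the tree. Summing and dividing by $\mathcal R^*=(L+1)/4$ proves the theorem. ∎

### B.2 Proof of Theorem 4.2

We assign zero to nodes with $\mu_v=0$ and ignore them below. Put $\zeta_v=\theta z_v/16$ and $r_v=\zeta_v/\mu_v\le1/16$. Within each family,
$$\zeta_p\le\sum_c\zeta_c,\qquad 16\zeta_c\le\min(\mu_c,\ \mu_p-\mu_c). \tag{4}$$

#### B.2.1 Three lemmas

The first lemma separates the benefit of a perturbation from its cost.

**Lemma B.1.** *Suppose $U=X_v-\mu_v$ has mean zero, and let $\psi^\pm=\mathbb E\min(U_\pm,\zeta_v)$. Then*
$$\mathrm{CRPS}_v\le2g_v-2\min(\psi^+,\psi^-)+q(U).$$

*Proof.* For every $y$ we have $\mathbb E|y-Y_v|\ge\max(z_v,|y-\mu_v|)$. Hence $2g_v\ge\mathbb E\max(\zeta_v,|Y_v-\mu_v|)$. Since $\mathbb EU_\pm=\frac12\mathbb E|U|$,
$$K:=2\max\big(\mathbb E(U-\zeta_v)_+,\ \mathbb E(-U-\zeta_v)_+\big)=\mathbb E|U|-2\min(\psi^+,\psi^-).$$
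For $x\ge\zeta_v$ we have $\mathbb E|U-x|=x+2\mathbb E(U-x)_+\le x+K$, and similarly for $x\le-\zeta_v$. By convexity, $\mathbb E|U-x|\le\max(\zeta_v,|x|)+K$ for all $x$. Averaging over $x=Y_v-\mu_v$ gives $\mathbb E|X_v-Y_v|\le2g_v+K$. Now subtract $\frac12\mathbb E|U-U'|=\mathbb E|U|-q(U)$. ∎

The second lemma provides perturbations that keep the proportions in the simplex. It is the only place where regularity is used.

**Lemma B.2.** *For every family and every $0<t\le\sum_c\zeta_c$, there are numbers $b_c$ with $|b_c|\le1/16$ and*
$$\sum_c\mu_cb_c=0,\qquad\sum_c\mu_c|b_c|=\frac{2t}3,\qquad\sum_c\mu_c\min(|b_c|,r_c)\ge\frac t3.$$

*Proof.* For a set $J$ of children, write $\zeta_J$ and $\mu_J$ for the sums over $J$. If some child has $\zeta_c\ge t/3$, let $J=\{c\}$. Otherwise, let $J$ be a minimal set with $\zeta_J\ge t/3$. In that case $\zeta_J<2t/3$, so $\zeta_{J^c}>t/3$. In both cases (4) gives $\mu_{J^c}\ge16t/3$. Take $b_c=r_ct/(3\zeta_J)$ on $J$, and $b_c=-t/(3\mu_{J^c})$ off $J$. ∎

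The third lemma bounds the cost of one more perturbation.

**Lemma B.3.** *Let $T\ge0$ be integrable and let $0\le b<1$. Let $\xi$ be independent of $T$, equal to each of $\pm b$ with probability $\delta/2$, and zero otherwise. Then*
$$q\big(T(1+\xi)-1\big)\le q(T-1)+\delta\,\mathbb E\min(|T-1|,b)+\delta^2b.$$

*Proof.* Work in $L^2(0,\infty)$. Let $h(t)=\Pr(T>t)-\mathbf 1\{t<1\}$, so that $q(T-1)=\|h\|^2$. For $a=1\pm b$, put
$$h_a(t)=h(t/a),\qquad e_a(t)=\mathbf 1\{t<a\}-\mathbf 1\{t<1\}.$$
The function corresponding to $T(1+\xi)$ is the average of $(1-\delta)h+\delta h_a+\delta e_a$ over the two values of $a$. We have
$$\|h_a\|^2=a\|h\|^2,\qquad\|e_a\|^2=b,\qquad\langle h,e_a\rangle=\mathbb E\min((T-1)_\pm,b).$$
Also $\langle h_a,e_a\rangle\le0$, because $h_ae_a\le0$ pointwise. By convexity of the squared norm,
$$\|(1-\delta)h+\delta h_a+\delta e_a\|^2\le(1-\delta+\delta a)\|h\|^2+2\delta\langle h,e_a\rangle+\delta^2b.$$
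Average over $a$ and use convexity once more. ∎

#### B.2.2 The forecast

Set $X_o=\mu_o$, $\xi_o=0$ and $A_c=(\mu_c/\mu_p)(1+\xi_c)$, with $\xi_c$ defined below. Write
$$T_v=\frac{X_v}{\mu_v}=\prod_{u\preceq v}(1+\xi_u),\qquad S_v=\Big(\sum_{u\preceq v}\xi_u^2\Big)^{1/2},\qquad\sigma_v=\mathbb E\min(S_v,r_v).$$
Let $\gamma=2^{-11}$. For a parent $p$ at depth $\ell$, put $w_p=L-\ell$ and $\delta_p=\gamma/w_p$.

We process the parents from the root downward. Call $p$ *active* if $r_p>0$ and $\sigma_p\le\delta_pr_p$. This rule depends only on laws already chosen, not on sampled values.

- If $p$ is inactive, set $\xi_c=0$ for its children.
- If $p$ is active, take $(b_c)$ from Lemma B.2 with $t=\zeta_p$, and set $\xi_c=I_p\varepsilon_pb_c$.

Here $I_p$ is Bernoulli$(\delta_p)$, $\varepsilon_p$ is a uniform sign, and all these variables are independent. The result is a top-down forecast with $\mathbb EX_v=\mu_v$ for every $v$. Put $D=\sum_p\delta_p\zeta_p$, where the sum is over all parents.

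#### B.2.3 Risk of the forecast

**Step 1: amount of perturbation.** If $p$ is inactive, then $\mu_p\sigma_p\ge\delta_p\zeta_p$. If $p$ is active, Lemma B.2 gives $\sum_{c\in\mathcal L(p)}\mu_c\sigma_c\ge\delta_p\zeta_p/3$. Each node belongs to at most two families, so
$$\sum_v\mu_v\sigma_v\ge D/6. \tag{5}$$

**Step 2: benefit.** We claim that, for both signs,
$$\mathbb E\min((T_v-1)_\pm,r_v)\ge\tfrac3{256}\sigma_v. \tag{6}$$
If $v$ has no active proper ancestor, then $\sigma_v=0$. Otherwise, let $p$ be the lowest one. Then $S_v\le S_p+1/16$, so
$$\Pr(S_v>1/8)\le\Pr(S_p\ge r_p)\le\sigma_p/r_p\le1/2.$$

We next use the stopping argument of Hoffmann-Jørgensen (1974). The variable $S_v^2$ is a sum of independent terms in $[0,1/256]$. When its partial sum first exceeds $1/64$, it is at most $5/256$. For the total to exceed $1/16$, the remaining terms must sum to more than $1/64$. Hence
$$\Pr(S_v>1/4)\le\Pr(S_v>1/8)^2\le\tfrac12\Pr(S_v>1/8).$$
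Since $r_v\le1/16$, it follows that
$$\mathbb E\big[\min(S_v,r_v)\mathbf 1\{S_v\le1/4\}\big]\ge\sigma_v/2. \tag{7}$$

Condition on the variables $I_p$, which determine $S_v$, and suppose $0<S_v\le1/4$. Write
$$\log T_v=N+\tfrac12\sum_{u\preceq v}\log(1-\xi_u^2),\qquad N=\sum_{u\preceq v}\operatorname{artanh}\xi_u.$$
The second term lies in $[-S_v^2,0]$. The variable $N$ is a weighted sum of independent signs, with $\mathbb EN^2\ge S_v^2$ and $\mathbb EN^4\le3(\mathbb EN^2)^2$. By the Paley–Zygmund inequality and symmetry, each of the events $N\ge S_v/2$ and $N\le-S_v/2$ has probability at least $3/32$. On the first, $T_v-1\ge S_v/4$. On the second, $1-T_v\ge S_v/4$. Together with (7), this proves (6).

**Step 3: cost.** Let $p$ be active. Conditionally on all the Bernoulli variables, $\mathbb E(T_p-1)^2\le e^{S_p^2}-1$, which is at most $4S_p^2$ when $S_p\le1$. So for $0\le b\le1$,
$$\mathbb E\min(|T_p-1|,b)\le2\,\mathbb E\min(S_p,b)\le2(1+b/r_p)\sigma_p\le2\delta_p(r_p+b).$$
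Write $q_v=q(T_v-1)$. Lemma B.3 gives $q_c\le q_p+\delta_p^2(2r_p+3|b_c|)$, and therefore
$$\sum_{c\in\mathcal L(p)}\mu_cq_c\le\mu_pq_p+4\delta_p^2\zeta_p.$$
This also holds for inactive $p$, where $q_c=q_p$. We have $q_o=0$, and the increment at $p$ is counted at $w_p$ levels. Thus
$$\sum_v\mu_vq_v\le4\sum_pw_p\delta_p^2\zeta_p=4\gamma D. \tag{8}$$

Let $\bar\zeta_\ell=\sum_{v\in V_\ell}\zeta_v$. Lemma B.1, together with (5), (6) and (8), gives
$$2\mathcal R^*-\mathcal R(X)\ge(2^{-8}-4\gamma)D=2^{-20}\sum_{\ell<L}\frac{\bar\zeta_\ell}{L-\ell}. \tag{9}$$

**Step 4: the last level.** Define a second forecast by activating only the parents at depth $L-1$ with $\sum_c\zeta_c>0$. For these, use $t=\sum_c\zeta_c$ and $\delta_p=\gamma$. Now $S_v\le1/16$, so (7), and hence (6), still hold.

Lemma B.2 gives $\sum_v\mu_v\sigma_v\ge\gamma\bar\zeta_L/3$. Lemma B.3 with $T=1$ gives $\sum_v\mu_vq_v\le\gamma^2\bar\zeta_L$. By Lemma B.1, this forecast satisfies
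$$2\mathcal R^*-\mathcal R(X)\ge(\gamma/128-\gamma^2)\bar\zeta_L\ge2^{-20}\bar\zeta_L. \tag{10}$$

The better of the two forecasts gains at least the average of the right sides of (9) and (10). By (4), $\bar\zeta_\ell$ is nondecreasing in $\ell$. Chebyshev's sum inequality then shows that this gain is at least
$$2^{-21}\sum_{\ell=0}^L\frac{\bar\zeta_\ell}{L-\ell+1}\ge2^{-21}\frac{H_{L+1}}{L+1}\sum_v\zeta_v\ge2^{-25}\theta\frac{H_{L+1}}{L+1}\mathcal R^*,$$
where the last step uses $z_v\ge g_v$. ∎

### B.3 Proof of Theorem 4.4

**Upper bound.** Take $X_o=\mu_o$ and Dirichlet parameters $n\mu_c+1$. As $n\to\infty$, each $X_v$ converges to $\mu_v$ in $L^1$. The bound follows from (2).

**Lower bound.** Give four sibling leaves the values $(Y_1,Y_2,Y_3,Y_4)=(B,1-B,M,M)$, and give all other leaves the value zero. Then $\mathcal R^*=1/2$. Suppose that for some $\epsilon>0$, along a sequence $M\to\infty$, there are Dirichlet forecasts with risk at most $1-\epsilon$.

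By (3), $X_3-M$ and $X_4-M$ are bounded in probability. Represent this family's proportions as normalized independent gamma variables $\Gamma_i$, with shapes $\alpha_i$ and unit scale. With probability tending to one, $X_3>0$ and $X_i/X_3=\Gamma_i/\Gamma_3$. Hence there is a constant $K$ such that, for large $M$,
$$\Pr\big(|\log\Gamma_3-\log\Gamma_4|\le K/M\big)\ge1/2.$$
By Stirling's lower bound, the density of $\log\Gamma_3$ is at most
$$\alpha_3^{\alpha_3}e^{-\alpha_3}/\Gamma(\alpha_3)\le\sqrt{\alpha_3/(2\pi)}.$$
Conditioning on $\Gamma_4$ shows that $\alpha_3=\Omega(M^2)$. Thus $\Gamma_3/\alpha_3\to1$ in probability, and
$$X_1=(1+o_P(1))\,M\Gamma_1/\alpha_3.$$

The variable $M\Gamma_1/\alpha_3$ has mean $x_M=M\alpha_1/\alpha_3$ and variance $x_MM/\alpha_3=O(x_M/M)$. Pass to a subsequence along which $x_M$ converges in $[0,\infty]$. By Chebyshev's inequality, $X_1$ converges in probability to the same limit. Therefore $\int_0^1(G_1-1/2)^2\to1/4$, and (1) gives $\liminf\mathrm{CRPS}_1\ge1/2$.

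The same holds for leaf $2$ along a further subsequence. This contradicts $\mathcal R(X)\le1-\epsilon$. ∎

### B.4 Proof of Theorem 4.5

Write $X=X^{\rm lik}$.

**Upper bound.** Fix a parent $p$, and generate its proportions from a copy $Y'$ independent of $(X_p,Y)$. Then $Y'_c=Y'_pA_c$, so $\sum_c|X_c-Y'_c|=|X_p-Y'_p|$. By the triangle inequality,
$$\sum_{c\in\mathcal L(p)}\mathbb E|X_c-Y_c|\le\mathbb E|X_p-Y_p|+2\sum_{c\in\mathcal L(p)}g_c.$$
Let $\bar g_\ell=\sum_{v\in V_\ell}g_v$, which is nondecreasing in $\ell$. Since $\mathbb E|X_o-Y_o|=2g_o$, induction gives $\sum_{v\in V_\ell}\mathbb E|X_v-Y_v|\le2\sum_{j\le\ell}\bar g_j$. By (1) and Chebyshev's sum inequality,
$$\mathcal R(X)\le2\sum_{j=0}^L(L-j+1)\bar g_j\le(L+2)\mathcal R^*.$$

**Lower bound.** Take the geometric instance. For each $\ell<L$, there are $L-\ell$ nonzero nodes that branch off at $v_\ell$, each with value $y=m_\ell-m_{\ell+1}$. The forecast at any such node $u$ is
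$$X_u=y\prod_{j=0}^{\ell}\frac{m_j+B_j}{m_j+B_{j+1}},$$
where $B_0,B_1,\dots$ are independent copies of $B$.

As $k\to\infty$, we have $y/m_\ell\to1$, and $y/m_j\to0$ for $j<\ell$. So $X_u-y\to B_\ell-B_{\ell+1}$ uniformly, and $\mathrm{CRPS}_u\to q(B-B')=1/8$. There are $L(L+1)/2$ such nodes. The nodes on the path contribute at least $\mathcal R^*=(L+1)/4$. Hence the limit inferior of the ratio is at least $1+L/4$. ∎

### B.5 Proof of Theorem 4.6

The bounds on $\mathcal R^*$ follow from $\frac12\mathbb E|Y_v-\mu_v|\le g_v\le\mathbb E|Y_v-\mu_v|$. Below, $\lesssim$ and $\asymp$ hide universal constants, and $X=X^{\rm lik}$.

We use Davis's inequality (Davis, 1970; see Marinelli and Röckner, 2016, for Hilbert spaces). For a martingale $f_0,\dots,f_n$ in a Hilbert space, with the convention $f_{-1}=0$, it states that
$$\mathbb E\max_{j\le n}\|f_j\|\asymp\mathbb E\Big(\sum_{j=0}^n\|f_j-f_{j-1}\|^2\Big)^{1/2}. \tag{11}$$

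**A random path.** As in the theory of cascades (Kahane and Peyrière, 1976), draw a path $v_0,\dots,v_L$ independently of everything else. Start at the root, and move from $p$ to its child $c$ with probability $\mu_c/\mu_p$. Then $\Pr(v_\ell=v)=\mu_v/\mu_o$ for $v\in V_\ell$.

Regard $\rho_v=Y_v/\mu_v-1$ as a vector in the space $L^2$ of functions of $Y$, so that $\|\rho_v\|=\mathrm{cv}_v\le1$. Let $\Delta_o=\rho_o$, and let $\Delta_c=\rho_c-\rho_p$ for a child $c$ of $p$. Put $s_v=(\sum_{u\preceq v}\|\Delta_u\|^2)^{1/2}$.

By coherence, $(\rho_{v_j})_j$ is an $L^2$-valued martingale. We claim that
$$\mathbb E\,s_{v_\ell}\asymp\mathbb E\,\mathrm{cv}^*_{v_\ell}\lesssim\mathbb E\min(s_{v_\ell},1). \tag{12}$$
The first relation is (11). For the second, let $\tau$ be the first $j$ with $s_{v_j}>1$. Then
$$\mathrm{cv}^*_{v_\ell}\le\mathbf 1\{s_{v_\ell}>1\}+\max_{j\le\ell}\|\rho_{v_{j\wedge\tau}}\|.$$
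Since $\|\Delta_u\|\le2$, we have $s_{v_{\ell\wedge\tau}}\le3\min(s_{v_\ell},1)$. Applying (11) to the stopped martingale proves (12).

Finally, write
$$T_v=X_v/\mu_v=\prod_{u\preceq v}(1+\xi_u).$$
The factors are independent, and $\xi_u$ has the law of $\Delta_u/(1+\rho_p)$, where $p$ is the parent of $u$. For $u=o$, read $\rho_p$ as $0$.

**Upper bound.** Under the joint law of the path and the forecast, $(T_{v_j})_j$ is a nonnegative martingale with mean one, because the proportions sum to one. Let $\tau$ now be the first $j$ with $T_{v_j}>2$. Then
$$\mathbb E|T_{v_\ell}-1|=2\,\mathbb E(1-T_{v_\ell})_+\le2\,\mathbb E\max_{j\le\ell}|T_{v_{j\wedge\tau}}-1|.$$
The increments of the stopped martingale are at most $2|\xi_{v_j}|$ in absolute value, and $\mathbb E\xi_u^2\le4\|\Delta_u\|^2$. Apply (11), then Jensen's inequality given the path, and then (12). This gives $\mathbb E|T_{v_\ell}-1|\lesssim\mathbb E\,\mathrm{cv}^*_{v_\ell}$, that is,
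$$\sum_{v\in V_\ell}\mathbb E|X_v-\mu_v|\lesssim\sum_{v\in V_\ell}\mu_v\mathrm{cv}^*_v.$$
Since $\mathrm{CRPS}_v\le\mathbb E|X_v-\mu_v|+\mu_v\mathrm{cv}_v$, summing over $\ell$ proves the upper bound.

**Lower bound.** Fix $v$ with $s_v>0$, and let $\eta_u=\log(1+\xi_u)$. This variable has the law of $\log(1+\rho_u)-\log(1+\rho_p)$. By the mean value theorem, that difference is $\Delta_u$ times a factor in $[1/2,2]$.

Since $\Delta_u$ is a centered linear combination of the series,
$$\mathbb E(\eta_u)_\pm\ge\kappa\|\Delta_u\|/4,\qquad\mathbb E\eta_u^2\le4\|\Delta_u\|^2.$$
For every real $x$, $\mathbb E|\eta_u-x|$ is at least the smaller of $\mathbb E(\eta_u)_+$ and $\mathbb E(\eta_u)_-$. Hence $\mathbb E|\eta_u-\eta_u'|\ge\kappa\|\Delta_u\|/4$.

Let $N=\log T_v-\log T_v'=\sum_{u\preceq v}(\eta_u-\eta_u')$. Its summands are independent and symmetric, and $\mathbb EN^2\le8s_v^2$. By the inequalities of Khintchine and Jensen,
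$$\mathbb E|N|\ge\frac1{\sqrt3}\,\mathbb E\Big(\sum_{u\preceq v}(\eta_u-\eta_u')^2\Big)^{1/2}\ge\frac{\kappa s_v}7.$$
The Paley–Zygmund inequality gives $\Pr(|N|\ge\kappa s_v/14)\gtrsim\kappa^2$, and so $\Pr(|\log T_v|\ge\kappa s_v/28)\gtrsim\kappa^2$. On the latter event, $|T_v-1|\ge\kappa\min(s_v,1)/56$. By (3),
$$q(X_v-\mu_v)\gtrsim\kappa^5\mu_v\min(s_v,1).$$

On the other hand, $q(Y_v-\mu_v)=\mathbb E|Y_v-\mu_v|-g_v\le g_v$. Therefore
$$q(X_v-\mu_v)=\int\big(G_v-\mathbf 1_{[\mu_v,\infty)}\big)^2\le2\int(G_v-F_v)^2+2q(Y_v-\mu_v)\le2\,\mathrm{CRPS}_v.$$
Combine the last two displays, sum over each level, and apply (12). This proves the lower bound. ∎
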